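# GENERIC UNIQUENESS AND ASYMPTOTIC NORMALITY IN TRIMMED CLUSTER ANALYSIS

Claude

*Autonomous unpublished manuscript*

The TCLUST method for fitting $k$ clusters in $\mathbb R^p$ is known to be consistent when the parent distribution has a positive density and the population solution is unique. We prove much more for almost every distribution, assuming nothing about uniqueness, smoothness or curvature. Mix any atomless distribution with any positive amount of a normal mixture having at least $k(p+1)(p+2)+2$ components. For almost every choice of the centers and weights, the solution is unique, the estimator is asymptotically normal at rate $n^{1/2}$, the bootstrap is consistent, and a small fraction of outliers has at most a linear effect. This covers almost every normal mixture with that many components.

An exceptional set is unavoidable: under the hypotheses of the known consistency theorem, no rate of convergence can be guaranteed for any estimator.

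**1. Introduction.** Anyone who reports the centers and scatters of a few clusters would like to say how much they would change in another sample. Consistency does not answer this question. It also rests on the assumption that the population has only one best clustering, which is hard to check even for simple models.

The TCLUST method of García-Escudero, Gordaliza, Matrán and Mayo-Iscar [10] is a case in point. It extends trimmed $k$-means (Cuesta-Albertos, Gordaliza and Matrán [4]) to groups with different weights and scatter matrices. Proposition 3 of [10] gives strong consistency under a strictly positive density and a unique population solution. Remark 1 there expresses the belief that uniqueness seldom fails.

Later work has extended the consistency theory of related methods. Gallegos and Ritter [8] treat heteroscedastic classification likelihoods under general parent distributions. Brécheteau, Fischer and Levrard [2] dispense with uniqueness for trimmed Bregman clustering, and bound the excess value of the objective function by $O(n^{-1/2})$. Limit laws for the parameters were obtained by Pollard [15] for $k$-means, by García-Escudero, Gordaliza and Matrán [9] for trimmed $k$-means, and by Cator and Lopuhaä [3] for the minimum covariance determinant estimator. These three theorems assume a unique solution and a nonsingular derivative of the estimating equations. For TCLUST, Ruwet et al. [17] studied the influence function for two univariate groups. We know of no general rate or limit law for its parameters.

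We prove that uniqueness and asymptotic normality both hold outside a Lebesgue null set in explicit finite-dimensional families. These families come arbitrarily close to every atomless distribution. This meaning of "almost every" follows the idea of prevalence in Hunt, Sauer and Yorke [12]. There are three difficulties. Trimming makes the objective function nonlinear in the distribution. The eigenvalue restrictions create a boundary with corners, on which the solution may lie. Finally, without a smooth density there may be no Hessian to invert.

Section 2 states the results, the main one being Proposition 2. Section 3 gives a deterministic criterion for asymptotic normality and explains the method. All remaining proofs are in the Appendix.

**2. Uniqueness, rates and limit laws.** Fix $p,k\ge1$, $c\ge1$ and $0<\alpha<1$, and put $\beta=1-\alpha$. We write $Q\varphi=\int\varphi\,dQ$, and $f(\cdot;\mu,\Sigma)$ for the normal density. For $1\le g\le k$, let $\Theta_g$ consist of the parameters $\theta=(\pi_j,\mu_j,\Sigma_j)_{j\le g}$ with positive weights adding up to one and positive definite matrices satisfying the restriction of [10]:

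**(ER)** No eigenvalue of $\Sigma_1,\dots,\Sigma_g$ exceeds $c$ times the smallest of them all.

Let $\Theta=\bigcup_g\Theta_g$. Thus we delete the groups of weight zero allowed in [10], whose parameters are arbitrary. If $\theta,\theta'$ have the same number of groups, $d(\theta,\theta')$ is their Euclidean distance, minimized over relabelings and truncated at 1. Otherwise $d(\theta,\theta')=1$. Uniqueness always means uniqueness up to relabeling.

Put $\ell_j=\log(\pi_jf(\cdot;\mu_j,\Sigma_j))$. An *assignment* is a measurable map $z=(z_1,\dots,z_g)$ with $z_j\ge0$ and $\bar z:=\sum_jz_j\le1$. For a finite measure $Q$ of total mass greater than $\beta$, define

$$
L(\theta,Q)=\max\Big\{Q\sum_{j=1}^g z_j\ell_j:\ Q\bar z=\beta\Big\}.\tag{2.1}
$$

A *solution* for $Q$ is a maximizer of $L(\cdot,Q)$ on $\Theta$. For distributions with a density this is the problem of [10]. Fractional assignments, as in [4], make it meaningful in general.

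Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and empirical measure $P_n$. The TCLUST estimators $\theta_n$, which discard $[n\alpha]$ observations, are exactly the solutions for

$$
\tilde P_n=\frac{\beta n}{n-[n\alpha]}P_n\qquad(n\ge1/\alpha).
$$

This measure is within $1/(\beta n)$ of $P_n$ in total variation. Any maximizer may be chosen, with outer probabilities if the choice is not measurable.

We first need consistency in a general form. It uses only the nondegeneracy condition of [10]:

**(PR)** Every set of at most $k$ points has $P$-probability less than $\beta$.

PROPOSITION 1 (Existence and consistency). *A probability $P$ has a solution if and only if* (PR) *holds. In that case, if $Q_n\to P$ weakly, then $Q_n$ has solutions for large $n$, and every sequence of them has a subsequence converging to a solution for $P$. In particular, the distance from $\theta_n$ to the set of solutions for $P$ tends to zero almost surely.*

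This is in the spirit of [2, 3, 8], and serves here as a tool.

Let $\mathcal A$ be the class of intersections of at most $k+1$ sets of the form $\{u>0\}$ or $\{u\ge0\}$, with $u$ a polynomial of degree at most two. Put

$$
\Delta(Q,P)=\sup_{A\in\mathcal A}|Q(A)-P(A)|.
$$

The class $\mathcal A$ is a Vapnik–Červonenkis (VC) class. It contains $\mathbb R^p$ and all half-spaces, so convergence in $\Delta$ implies weak convergence.

We call $P$ *regular* if it has a unique solution $\theta(P)$ and the following hold, with labels matched to those of $\theta(P)$.

**(R1)** There are $C,\delta>0$ such that, whenever $\Delta(Q,P)\le\delta$, solutions for $Q$ exist and all satisfy $d(\theta,\theta(P))\le C\Delta(Q,P)$.

**(R2)** There is a bounded function $\psi$, with $P\psi=0$ and $V=P\psi\psi'\ne0$, such that

$$
\theta_n-\theta(P)=\frac1n\sum_{i=1}^n\psi(X_i)+o_P(n^{-1/2}).
$$

Hence $\sqrt n(\theta_n-\theta(P))$ converges in law to $N(0,V)$.

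**(R3)** If $\theta_n^*$ is computed from a nonparametric bootstrap sample, the conditional law of $\sqrt n(\theta_n^*-\theta_n)$ converges in probability to $N(0,V)$.

PROPOSITION 2 (Generic uniqueness and asymptotic normality). *Let $m\ge k(p+1)(p+2)+2$, and let $\Gamma_1,\dots,\Gamma_m$ be positive definite matrices. Lebesgue almost every $(a_1,\dots,a_m)\in(\mathbb R^p)^m$ has the following property. For every atomless probability $P_0$ and every $\varepsilon\in(0,1]$, the distribution*

$$
P_w=(1-\varepsilon)P_0+\varepsilon\sum_{i=1}^mw_iN(a_i,\Gamma_i)\tag{2.2}
$$

*is regular for Lebesgue almost every vector $w$ of positive weights adding up to one.*

The choice $\varepsilon=1$ gives finite normal mixtures, with no separation requirement. Small values of $\varepsilon$ show that a slight random perturbation makes any atomless distribution regular. The law $P_0$ need not have moments or a density. It also makes no difference whether (ER) is active at the solution.

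REMARK 1. Property (R1) gives a finite-sample guarantee against outliers. For regular $P$ there are $C,\zeta_0>0$ such that the following holds whenever $\zeta\ge0$, $t\ge1$ and $\zeta+\sqrt{t/n}\le\zeta_0$. With probability at least $1-e^{-t}$, every TCLUST solution $\theta$ obtained after arbitrarily replacing at most $\zeta n$ observations satisfies

$$
d(\theta,\theta(P))\le C\big(\zeta+\sqrt{t/n}\big).
$$

Indeed, $E\Delta(P_n,P)=O(n^{-1/2})$ for a VC class [19, Sections 2.6 and 2.14]. By the bounded differences inequality, $\Delta(P_n,P)$ exceeds its mean by $\sqrt{t/(2n)}$ with probability at most $e^{-t}$. The replacements add at most $\zeta$.

One might hope to obtain some rate, however slow, from the hypotheses of [10] alone. This is impossible for every choice of $p,k,\alpha$ and $c$. Let $\mathcal D$ be the complete metric space of absolutely continuous probabilities under total variation.

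PROPOSITION 3 (No rate in general). *Let $\hat\theta_n$ be any sequence of estimators, and let $0<\delta_n\to0$. Then $\mathcal D$ has a residual, hence dense, subset on which $P$ has a strictly positive density and a unique solution, but $d(\hat\theta_n,\theta(P))/\delta_n$ is not bounded in probability.*

REMARK 2. We do not claim that the bound on $m$ is the best possible, and Proposition 2 does not identify the exceptional weights. The constants depend on $P$. The matrix $V$ is singular, since the weights add up to one, and active restrictions may lower its rank further. As in [10], the results concern global maximizers.

**3. A criterion based on reweighting.** Let $\tau(x)\in\mathbb R^s$, with $s=(p+1)(p+2)/2$, list the monomials of degree at most two. We identify a polynomial with its coefficient vector. Let $E_g\subset\mathbb R^{gs}$ be the open convex set of $g$-tuples of strictly concave quadratics.

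The map $\theta\mapsto\eta=(\ell_1,\dots,\ell_g)$ is a diffeomorphism onto $E_g$ when (ER) and the normalization of the weights are dropped. We therefore regard $\Theta_g$ as a subset of $E_g$, and define $L(\eta,Q)$ on all of $E_g$ by (2.1). For an assignment $z$ put

$$
T_z=(z_1\tau,\dots,z_g\tau).
$$

Then $\sum_jz_j\ell_j=\langle\eta,T_z\rangle$ and $\bar z=\langle e,T_z\rangle$, where $e$ is the $g$-tuple of constant polynomials 1.

At a solution for an atomless $P$, the optimal assignment $z^0$ is $P$-a.e. unique (Lemma A.2). We write $T=T_{z^0}$.

PROPOSITION 4. *Let $P$ be atomless with a unique solution, which has $g$ groups. Let $b_1,\dots,b_l$ be bounded functions with $Pb_i=0$ such that the vectors $P(b_iT)$ span $\mathbb R^{gs}$. Suppose that some choice of solutions for $(1+\sum_it_ib_i)P$ is differentiable at $t=0$. Then $P$ is regular, and $\psi$ is a linear image of $T-PT$.*

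The link between limit laws and the sensitivity of a solution to perturbations is familiar in stochastic optimization; see King and Rockafellar [13] and Duchi and Ruan [5]. Here it requires no second derivative of the objective function.

The key step is Lemma A.3. It shows that the solution depends on the distribution in an approximately monotone way, with an error governed by the change in retained mass. This yields Proposition 4. It also lets us adapt Minty's change of variables [14], which is used to prove that monotone maps are differentiable almost everywhere (see Alberti and Ambrosio [1]). The hypothesis of Proposition 4 then holds for almost every $w$ in (2.2). The number of normal components comes from a dimension count like that in Sontag's identification theorem [18].

Proposition 3 rests on a topological obstruction to choosing solutions continuously. Huckemann and Lytchak [11] use a topological argument to prove the related fact that nonuniqueness of Fréchet means is dense.

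## APPENDIX: PROOFS

The letter $C$ denotes a finite constant that may change from line to line.

**A.1. Existence and consistency.** For $\eta\in E_g$ write $\ell=\max_{1\le j\le g}\ell_j$. A *threshold* of $(\eta,Q)$ is a number $r$ such that $Q(\ell>r)\le\beta\le Q(\ell\ge r)$.

For $r\in\mathbb R$ and $\gamma\in[0,1]$, the corresponding *threshold assignment* gives weight $I\{\ell>r\}+\gamma I\{\ell=r\}$ to the first index attaining $\ell$, and zero to the others. For fixed $\eta$, any two threshold assignments are ordered: one dominates the other in every coordinate at every point. We choose a threshold $r$ and a $\gamma$ giving $Q\bar z=\beta$, and call the result $z^{\eta,Q}$.

Put $z_0=1-\bar z$ and $\ell_0=r$. Whenever $Q\bar z=\beta$,

$$
Q\sum_{j\ge1}z_j\ell_j=\beta r+Q\sum_{j\ge0}z_j(\ell_j-r)\le\beta r+Q(\ell-r)_+.
$$

Equality holds for $z^{\eta,Q}$ and its threshold. This gives the usual variational formula for a tail mean (cf. Rockafellar and Uryasev [16]):

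$$
L(\eta,Q)=\min_r\{\beta r+Q(\ell-r)_+\}.\tag{A.1}
$$

One-sided differentiation shows that the minimizers are exactly the thresholds. Given a threshold $r$, an assignment with $Q\bar z=\beta$ is optimal if and only if, $Q$-a.e.,

$$
z_j>0\ \Longrightarrow\ \ell_j=\max(\ell_0,\dots,\ell_g),\qquad 0\le j\le g.\tag{A.2}
$$

LEMMA A.1. *Let $\eta_n\to\eta$ in $E_g$ and $Q_n\to P$ weakly. Then $L(\eta_n,Q_n)\to L(\eta,P)$. Any thresholds $r_n$ of $(\eta_n,Q_n)$ are bounded, and their limit points are thresholds of $(\eta,P)$. If $P$ has full support, $(\eta,P)$ has only one threshold.*

PROOF. Take an open ball $B$ with $P(B)>\beta$. For large $n$ we have $\inf_B\ell^n\le r_n\le\sup\ell^n$, which gives boundedness.

If $t_n\to t$, then $(\ell^n-t_n)_+$ converges uniformly to the bounded continuous function $(\ell-t)_+$. Hence $Q_n(\ell^n-t_n)_+\to P(\ell-t)_+$. Apply this in (A.1) to a convergent subsequence of $r_n$ and to constant sequences. It follows that the limit point is a minimizer and that the minima converge.

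If $r<r'$ were both thresholds, the nonempty open set $\{r<\ell<r'\}$ would be $P$-null. $\square$

PROOF OF PROPOSITION 1. If (PR) fails, put the centers at the points of a set violating it and let $\Sigma_j=\sigma^2I$ with $\sigma\to0$. Then $L\to\infty$, so there is no solution.

Assume (PR). Below, $Q$ is either $P$ or $Q_n$ with $n$ large, and constants do not depend on $Q$. There are a ball $B$ and $\delta,\kappa>0$ such that

$$
Q(B)>\beta,\qquad Q(B^c)<\beta/2,\qquad Q\Big(\bigcup_{j\le k}B(y_j,\delta)\Big)\le\beta-\kappa\quad\text{for all }y_1,\dots,y_k.
$$

If the last assertion failed, we could take a sequence of violations with $\delta,\kappa\to0$ along which each $y_j$ converges or escapes to infinity. By tightness and the portmanteau theorem, the finite limits would carry $P$-mass at least $\beta$, contrary to (PR).

A single standard normal group shows that $\sup_\Theta L(\cdot,Q)>-C_0$ for some $C_0$. Consider $\theta$ with $L(\theta,Q)\ge-C_0$. Let $z=z^{\theta,Q}$, and let $\lambda$ be the smallest eigenvalue in $\theta$. As in [10], (ER) gives

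$$
-C_0\le L(\theta,Q)\le-\frac{\beta p}2\log\lambda-\frac{\kappa\delta^2}{2c\lambda}.
$$

So $\sup L<\infty$, and all eigenvalues lie in a fixed compact subset of $(0,\infty)$. In particular,

$$
\ell_j(x)\le\log\pi_j+C-|x-\mu_j|^2/C.\tag{A.3}
$$

At least $\beta/2$ of the retained mass lies in $B$, so $\sup_B\ell\ge-C$. By (A.3), some group has weight bounded away from zero and a bounded center. Hence $\ell\ge-C$ throughout $B$. Since $Q(B)>\beta$, the threshold is at least $-C$. Using (A.3) again, there are $\pi_*>0$ and $C_1$ such that every group with $Qz_j>0$ has $\pi_j\ge\pi_*$, and $z_j=0$ outside $B(\mu_j,C_1)$.

Obtain $\theta'$ by replacing $\pi_j$ with $\pi_j'=Qz_j/\beta$ and deleting the groups with $\pi_j'=0$. By Pinsker's inequality,

$$
L(\theta',Q)-L(\theta,Q)\ge\beta\sum_j\pi_j'\log\frac{\pi_j'}{\pi_j}\ge2\beta\max_j|\pi_j'-\pi_j|^2.
$$

Suppose $L(\theta,Q)$ is within $\beta\pi_*^2/2$ of the supremum. Each surviving group then has $\pi_j'\ge\pi_*/2$, and so $Q(B(\mu_j,C_1))\ge\beta\pi_*/2$. Tightness bounds its center. Thus $\theta'$ lies in a fixed compact set $K\subset\Theta$, and the supremum is attained by Lemma A.1. If $\theta$ is a solution, the last display forces $\theta=\theta'\in K$.

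Solutions for $Q_n$ therefore have convergent subsequences. Their limits are solutions for $P$ by Lemma A.1. Finally, $\tilde P_n\to P$ weakly almost surely. $\square$

**A.2. Linearization.** Part (b) of the next lemma has a one-group counterpart in [3, Theorem 3.2].

LEMMA A.2. *Let $\eta$ be a solution for a probability $P$, with threshold $r$.*

(a) *Every optimal assignment satisfies $Pz_j=\beta\pi_j$ and $P(z_jx)=\beta\pi_j\mu_j$ for $1\le j\le g$.*

*If $P$ is atomless, then also:*

(b) *The optimal assignment $z^0$ is $P$-a.e. unique and takes only the values 0 and 1.*

(c) *Each open cell $\{\ell_j>r\text{ and }\ell_j>\ell_i\text{ for all }i\ne j\}$, $1\le j\le g$, is nonempty.*

(d) *If $\xi_n\to\eta$ in $E_g$ and $\Delta(Q_n,P)\to0$, then $z^{\xi_n,Q_n}\to z^0$ in $L^1(P)$.*

PROOF. (a) With $z$ held fixed, the solution maximizes $P\sum_jz_j\ell_j$ over $\Theta_g$. By (A.2), $z$ vanishes a.e. outside a bounded set. Differentiating in the weights and centers, which (ER) does not involve, gives the claim.

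(b) Suppose an optimal $z$ is not 0–1 valued. Then there are $i\ge0$ and $j\ge1$ with $i\ne j$, a number $\delta>0$, and a bounded set $A$ with $P(A)>0$ on which $z_i,z_j\ge\delta$. Since $P$ is atomless, some coordinate is not a.e. constant on $A$. Centering and scaling it gives a function $b$ supported in $A$, with $|b|\le\delta$, $Pb=0$ and $P(bx)\ne0$.

Add $b$ to $z_j$ and subtract it from $z_i$. This preserves the retained mass and (A.2), but changes $P(z_jx)$, contradicting (a). So all optimal assignments are 0–1 valued. The average of two of them is optimal, so they coincide.

(c) By (b), the set of points assigned to $j$ where $\ell_j=\ell_i$ for another $i\ge1$ is null, since those points could be reassigned. As $Pz_j^0>0$ and $P$ is atomless, there is $x\ne\mu_j$ with $\ell_j(x)\ge r$ and $\ell_j(x)>\ell_i(x)$ for all other $i\ge1$. A small step from $x$ towards $\mu_j$ enters the cell.

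(d) Write $z^n=z^{\xi_n,Q_n}$. Each $z_j^n$ is a convex combination of two indicators of sets in $\mathcal A$, so $P\bar z^n\to\beta$. By Lemma A.1, the $z^n$ vanish outside one ball. Pass to a subsequence along which the thresholds $r_n$ converge to some $r'$ and $z^n$ converges weakly in $L^2(P)$ to an assignment $z$.

Integrating the identity $\sum_{j\ge1}z_j^n(\ell_j^n-r_n)=(\ell^n-r_n)_+$ and taking limits gives

$$
P\bar z=\beta,\qquad P\sum_{j\ge1}z_j\ell_j=\beta r'+P(\ell-r')_+.
$$

Thus $z$ is optimal, and $z=z^0$. Weak convergence of $[0,1]$-valued functions to an indicator implies convergence in $L^1(P)$. $\square$

Now fix an atomless $P$ and a solution $\eta^0\in\Theta_g$, and take $z^0=z^{\eta^0,P}$. The polynomials in $\eta^0$ are distinct by (c). So there is a closed ball $N\subset E_g$ centered at $\eta^0$ containing at most one labeling of each parameter.

Choose a ball $B$ with $P(B)>\beta$, and $0<\delta_0<P(B)-\beta$. For $\xi\in N$ and $\Delta(Q,P)\le\delta_0$, the thresholds are uniformly bounded below. All the $z^{\xi,Q}$ therefore vanish outside one ball $B'$. Let $\mathcal Z$ be the class of threshold assignments with $\xi\in N$ that vanish outside $B'$. Writing each monomial on $B'$ as an integral of indicators of its level sets gives

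$$
\sup_{z\in\mathcal Z}|(Q-P)T_z|\le C\Delta(Q,P).\tag{A.4}
$$

Let $\Pi$ be the orthogonal projection onto $e^\perp$. The smooth function $\Lambda(\eta)=\log\sum_j\int\exp(\ell_j)\,dx$ vanishes on $\Theta_g$ and satisfies $\Lambda(\eta+te)=\Lambda(\eta)+t$. Consequently, for $\eta,\eta'\in\Theta_g\cap N$,

$$
\eta=\Pi\eta-\Lambda(\Pi\eta)e,\qquad|\eta-\eta'|\le C|\Pi(\eta-\eta')|.\tag{A.5}
$$

LEMMA A.3. *Let $\eta,\eta'\in N$, let $Q,Q'$ be within $\Delta$-distance $\delta_0$ of $P$, and let $v\in\mathbb R^{gs}$. Put*

$$
\omega=\sup_{\xi\in[\eta,\eta']}\big|(Q-Q')T_{z^{\xi,Q}}-v\big|.
$$

*Then*

$$
\big|L(\eta,Q)-L(\eta',Q)-L(\eta,Q')+L(\eta',Q')-\langle v,\eta-\eta'\rangle\big|\le C\big(|\langle v,e\rangle|+\omega\big)|\eta-\eta'|.\tag{A.6}
$$

*If $\eta$ and $\eta'$ are solutions for $Q$ and $Q'$, respectively, then $y=\Pi(\eta-\eta')$ satisfies*

$$
\langle v,y\rangle\ge-C_*\big(|\langle v,e\rangle|+\omega\big)|y|.\tag{A.7}
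$$

*The constants $C$ and $C_*\ge1$ depend only on $N$ and $B'$.*

PROOF. The linear function $\langle\cdot,QT_{z^{\xi,Q}}\rangle$ lies below $L(\cdot,Q)$ and touches it at $\xi$. So $L(\cdot,Q)$ is convex, with subgradient $QT_{z^{\xi,Q}}$ at $\xi$. The same holds for $Q'$.

Fix $\xi$ in the segment, and write $z=z^{\xi,Q}$ and $z'=z^{\xi,Q'}$. These assignments are ordered, and $Q\bar z=Q'\bar z'=\beta$. Therefore

$$
\sum_{j\ge1}Q'|z_j-z_j'|=|Q'\bar z-Q\bar z|=|\langle e,(Q-Q')T_z\rangle|\le|\langle v,e\rangle|+|e|\omega.
$$

Since $\tau$ is bounded on $B'$,

$$
|QT_z-Q'T_{z'}-v|\le\omega+|Q'(T_z-T_{z'})|\le C\big(|\langle v,e\rangle|+\omega\big).
$$

Integrating the two subgradients along the segment proves (A.6).

For solutions, the sum of the four $L$ terms is nonnegative. Also $\langle v,\eta-\eta'\rangle$ differs from $\langle v,y\rangle$ by at most $|\langle v,e\rangle||\eta-\eta'|$. Now (A.7) follows from (A.5). $\square$

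PROOF OF PROPOSITION 4. By the spanning hypothesis, there are linear combinations $b_v$ of the $b_i$, depending linearly on $v\in\mathbb R^{gs}$, with $P(b_vT)=v$. The chosen solutions for $(1+b_v)P$ satisfy

$$
\eta(v)=\eta^0+Jv+o(|v|)
$$

for some matrix $J$. For a signed measure $\nu$ and $\rho>0$, put

$$
\omega_\rho(\nu)=\sup\Big\{|\nu(T_z-T)|:\ z\in\mathcal Z,\ \sum_{j\ge1}P|z_j-z_j^0|\le\rho\Big\}.
$$

*A deterministic expansion.* We claim that, for each small $\rho$, once $\Delta(Q,P)$ is small enough depending on $\rho$, every solution $\eta_Q$ for $Q$ satisfies

$$
|\eta_Q-\eta^0-Jv|\le C\big(\omega_\rho(Q-P)+\rho|v|\big),\qquad v=(Q-P)T.\tag{A.8}
$$

Here $C$ does not depend on $\rho$.

By Lemma A.2(d), there is a ball $N_\rho\subset N$ centered at $\eta^0$ such that $\sum_jP|z_j^{\xi,Q}-z_j^0|\le\rho$ whenever $\xi\in N_\rho$ and $\Delta(Q,P)$ is small. Let $h\in e^\perp$ have small norm $\lambda>0$, and put $Q'=(1+b_{v+h})P$. By Proposition 1 and (A.4), we may assume that $\eta_Q$, $\eta(v)$ and $\eta(v+h)$ lie in $N_\rho$. We have

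$$
(Q-Q')T_z+h=(Q-P)(T_z-T)-P\big(b_{v+h}(T_z-T)\big).
$$

So Lemma A.3 applies to $\eta_Q$ and $\eta(v+h)$, with the vector $-h$ and with

$$
\omega\le\omega_\rho(Q-P)+C_2\rho(|v|+\lambda),
$$

where $C_2\ge1$ is independent of $\rho$. Put $C_3=4C_*C_2$. Assume $\rho\le1/C_3$ and

$$
\lambda>\lambda_0:=C_3\big(\omega_\rho(Q-P)+\rho|v|\big).
$$

By (A.4), this is compatible with $\lambda$ being small. Then $C_*\omega\le\lambda/2$, and (A.7) reads

$$
\langle h,u-u'\rangle\le\tfrac\lambda2|u-u'|,\qquad u=\Pi(\eta_Q-\eta(v)),\quad u'=\Pi(\eta(v+h)-\eta(v)).
$$

If $u\ne0$, choose $h=\lambda u/|u|$. This gives $|u|\le3|u'|$. For small $v$ and $h$, differentiability gives

$$
|u'|\le\|J\|\lambda+\rho(2|v|+\lambda)\le C\lambda,\qquad|\eta(v)-\eta^0-Jv|\le\rho|v|.
$$

By (A.5), the left side of (A.8) is at most $C\lambda$. Letting $\lambda\downarrow\lambda_0$ proves the claim.

*Statistical consequences.* For a fixed $\rho$, (A.8) and (A.4) give (R1).

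Each coordinate of $T_z$, $z\in\mathcal Z$, is a fixed bounded function times a convex combination of two indicators from the VC class $\mathcal A$. The class is Borel parametrized by a Euclidean set, so the usual measurability conditions hold, and it is Donsker [19, Sections 2.5, 2.6 and 2.10]. Asymptotic equicontinuity gives, for every $t>0$,

$$
\lim_{\rho\to0}\limsup_n\Pr\{\sqrt n\,\omega_\rho(\tilde P_n-P)>t\}=0.
$$

Also $\Delta(\tilde P_n,P)=O_P(n^{-1/2})$. Hence (A.8) yields

$$
\eta_n-\eta^0=J(P_n-P)T+o_P(n^{-1/2}).
$$

The smooth change of coordinates from $\eta$ to $\theta$ gives the expansion in (R2).

For a Donsker class, the bootstrap process $\sqrt n(P_n^*-P_n)$ converges conditionally, in probability, to the same limit as the empirical process [19, Theorem 3.6.1]. Thus $\sqrt n(P_n^*-P)$ is also bounded in probability and asymptotically equicontinuous. Apply (A.8) again and subtract to get

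$$
\theta_n^*-\theta_n=(P_n^*-P_n)\psi+o_P(n^{-1/2}).
$$

The bootstrap central limit theorem for the bounded function $\psi$ gives (R3).

*The limit is not zero.* As in Lemma A.2(b), choose a bounded $b$ supported in $\{z_1^0=1\}$ with $Pb=0$ and $P(bx)\ne0$. For small $t>0$ let $Q_t=(1+tb)P$, with solution $\eta_t$. The threshold assignment $z^0$ still retains mass $\beta$, so it is optimal for $(\eta^0,Q_t)$. Moving $\mu_1$ to the new mean of its group gains $at^2$ for some $a>0$.

Since $L(\eta_t,P)\le L(\eta^0,P)$, inequality (A.6) with $v=0$ gives

$$
at^2\le L(\eta_t,Q_t)-L(\eta^0,Q_t)\le Ct|\eta_t-\eta^0|.
$$

On the other hand $\omega_\rho(Q_t-P)\le C\rho t$, so (A.8) gives $\eta_t-\eta^0=tJP(bT)+o(t)$. Thus $JP(bT)\ne0$. It follows that $JT$ is not a.e. constant, and $V\ne0$. $\square$

**A.3. Generic regularity.** Put $D=ks$, so that $m\ge2D+2$, and write $G_i=N(a_i,\Gamma_i)$. For $q=(q_1,\dots,q_g)\in E_g$ define

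$$
H_q=\max(0,q_1,\dots,q_g),\qquad A_j(q)=\{q_j>0\text{ and }q_j>q_i\text{ for all }i\ne j\}.
$$

Let $\mathcal F$ consist of the functions

$$
H_q-H_{q'}\qquad\text{and}\qquad\sum_{j\le g}u_jI_{A_j(q)},
$$

where $q\in E_g$, $q'\in E_{g'}$, $g,g'\le k$, and the $u_j$ are polynomials of degree at most two. They are bounded and have compact support.

LEMMA A.4. *For almost every $(a_1,\dots,a_m)$, each $\varphi\in\mathcal F$ satisfying $G_1\varphi=\dots=G_m\varphi$ vanishes Lebesgue almost everywhere.*

PROOF. Write $\mathcal F$ as a countable union of pieces by restricting $(q,q')$ or $(q,u)$ to compact sets. Within a piece, all cells lie in one ball and the functions are uniformly bounded. We first show that each piece can be covered by $O(\delta^{-2D-1/2})$ balls of radius $\delta$ in $L^1(dx)$.

Functions of the first kind are Lipschitz in at most $2D$ coefficients, which suffices. For the second kind, $u$ contributes a factor $O(\delta^{-D})$. Label $x$ by $j$ if $x\in A_j(q)$, and by 0 otherwise. Suppose that $n_0\ge2$ values of $q$ give labelings differing pairwise on at least a fraction $\delta$ of the ball.

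We use Dudley's argument [6]. With positive probability, $n=\lceil2\delta^{-1}\log n_0\rceil$ uniform points distinguish all pairs, because $n_0^2(1-\delta)^n/2<1$. The labels of $n$ points are determined by the signs of $O(n)$ linear forms in $q$, which have $O(n^D)$ sign patterns. Thus $n_0\le C(\delta^{-1}\log n_0)^D$, and $n_0=O(\delta^{-D-1/2})$. This proves the covering bound.

If $\varphi\ne0$ in $L^1(dx)$, the function

$$
F_i(\varphi,a)=\int\varphi(x)f(x;a,\Gamma_i)\,dx
$$

is real analytic in $a$ and vanishes at infinity. Its Fourier transform is not zero, so it is not constant. Each of its derivatives in $a$ is bounded by a constant times $\|\varphi\|_1$.

Suppose $F_i(\varphi,a_i)=\kappa$ for every $i$. Then $F_i(\varphi,\cdot)-\kappa$ vanishes to finite order at $a_i$. So there is a partial derivative $\partial^{\gamma_i}$, possibly of order zero, with

$$
\partial^{\gamma_i}(F_i(\varphi,\cdot)-\kappa)(a_i)=0,\tag{A.9}
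$$

such that one further derivative, in a suitable coordinate, does not vanish at $a_i$. For some integer $l\ge\max(1,|\kappa|)$, these further derivatives have absolute value at least $1/l$ on cubes $B_i\ni a_i$ with rational vertices.

There are countably many choices of the piece, the $\gamma_i$, the coordinates, the cubes and $l$. Fix one. The pairs $(\varphi,\kappa)$ that obey the lower bounds and have $|\kappa|\le l$ can be covered by $O(\delta^{-2D-3/2})$ balls of radius $\delta$ centered at such pairs.

If $(\varphi,\kappa)$ lies in the ball with center $(\varphi',\kappa')$, then (A.9) implies

$$
|\partial^{\gamma_i}(F_i(\varphi',\cdot)-\kappa')(a_i)|\le C\delta.
$$

On each line in the chosen coordinate direction, this confines $a_i\in B_i$ to an interval of length at most $2Cl\delta$. So it confines $a_i$ to a set of volume $O(\delta)$. The exceptional tuples for our fixed choice therefore have outer measure $O(\delta^{m-2D-3/2})$, which tends to zero with $\delta$. $\square$

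PROOF OF PROPOSITION 2. Fix centers as in Lemma A.4; that lemma does not involve $P_0$ or $\varepsilon$. Let $W$ be the open simplex, and let $S=\{t\in\mathbb R^m:\sum_it_i=0\}$. Each $P_w$ is atomless and has full support.

*Step 1: uniqueness.* Put $L^*(w)=\max_\Theta L(\cdot,P_w)$. Fix $\eta$, and let $r(w)$ be the threshold of $(\eta,P_w)$. By (A.1),

$$
(P_{w'}-P_w)(\ell-r(w'))_+\le L(\eta,P_{w'})-L(\eta,P_w)\le(P_{w'}-P_w)(\ell-r(w))_+.\tag{A.10}
$$

As $w$ ranges over a compact subset of $W$, the solutions stay in a compact set by Proposition 1, and their thresholds stay bounded by Lemma A.1. Hence $L^*$ is locally Lipschitz. By Rademacher's theorem it is differentiable almost everywhere.

Let $w$ be a point of differentiability, and $\eta$ a solution for $P_w$. Put $q=\eta-r(w)e$. Since $r(\cdot)$ is continuous, (A.10) shows that $w'\mapsto L(\eta,P_{w'})$ is differentiable at $w$, with derivative

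$$
t\mapsto\varepsilon\sum_it_iG_iH_q,\qquad t\in S.
$$

This function of $w'$ lies below $L^*$ and touches it at $w$, so the two derivatives agree. If $q'$ comes from another solution, $G_i(H_q-H_{q'})$ is therefore independent of $i$. By Lemma A.4 and continuity, $H_q=H_{q'}$.

By Lemma A.2(c), the $q_j$ are distinct, and they are exactly the nonzero polynomials that agree with $H_q$ on some nonempty open set. So $q=q'$ up to relabeling. Since $\eta=q-\Lambda(q)e$, the solution is unique. The set $W_1$ of weights with a unique solution thus has full measure.

*Step 2: spanning.* Fix $w^0\in W_1$, and use the notation of Section A.2 for $P=P_{w^0}$. Define $M:S\to\mathbb R^{gs}$ by

$$
Mt=\varepsilon\sum_it_iG_iT.
$$

If $u$ is orthogonal to the range of $M$, then $G_i\langle u,T\rangle$ is independent of $i$. The polynomials $0,q_1,\dots,q_g$ are distinct, so $\langle u,T\rangle=\sum_ju_jI_{A_j(q)}$ Lebesgue almost everywhere. This function vanishes a.e. by Lemma A.4. The cells are disjoint, open and nonempty, so $u=0$. Hence $M$ is onto. Let $R$ be a linear right inverse of $M$.

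*Step 3: differentiability.* For $w$ in a small open neighborhood $U$ of $w^0$ in $W$, choose a solution $\eta(w)\in N$. For $w,w'\in U$ put

$$
t=w-w',\qquad y=\Pi(\eta(w)-\eta(w')).
$$

We have $(P_w-P_{w'})T_z-Mt=\varepsilon\sum_it_iG_i(T_z-T)$, and $G_i\le P/(\varepsilon w_i^0)$. Given $\delta>0$, Proposition 1 and Lemma A.2(d) therefore let us shrink $U$ until Lemma A.3 applies with $v=Mt$ and $\omega\le\delta|t|$. This gives

$$
\langle Mt,y\rangle\ge-C_*\big(|\langle Mt,e\rangle|+\delta|t|\big)|y|.\tag{A.11}
$$

Choose $\delta$ so that $C_*\delta\|R\|\le1/2$, and define

$$
\Phi(w)=w+R\Pi(\eta(w)-\eta^0).
$$

Write $x=\Phi(w)-\Phi(w')=t+Ry$. Then $Mt=Mx-y$. Since $y\perp e$, we also have $\langle Mt,e\rangle=\langle Mx,e\rangle$. Substitution in (A.11) gives

$$
|y|^2\le\langle Mx,y\rangle+C_*\big(|\langle Mx,e\rangle|+\delta|x|+\delta\|R\||y|\big)|y|.
$$

Hence $|y|\le C|x|$, and then $|t|\le C|x|$. So $\Phi$ is injective with a Lipschitz inverse. Extend that inverse to a Lipschitz map $\Psi$ of the hyperplane $w^0+S$ into itself.

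Let $Z$ be the set where $\Psi$ has no invertible derivative. Then $\Psi(Z)$ is null. Indeed, the points of nondifferentiability form a null set and so have a null image, and the points with singular derivative have a null image by the area formula [7, Chapter 3].

Take $w\in(U\cap W_1)\setminus\Psi(Z)$, so that $\Phi(w)\notin Z$. By uniqueness and Proposition 1, $\eta(\cdot)$ and $\Phi$ are continuous at $w$. As $w'\to w$, therefore,

$$
w'-w=\Psi'(\Phi(w))\big(\Phi(w')-\Phi(w)\big)+o\big(|\Phi(w')-\Phi(w)|\big).
$$

The derivative here is invertible, so $\Phi$ is differentiable at $w$. The identity $\Pi\eta(w')=\Pi\eta^0+M(\Phi(w')-w')$ and (A.5) show that $\eta(\cdot)$ is differentiable at $w$ too.

Countably many neighborhoods $U$ cover $W_1$. So, at almost every $w$, the solution is unique and some choice of nearby solutions is differentiable. At such a $w$, take the bounded functions

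$$
b_i=\varepsilon\,\frac{d(G_i-G_m)}{dP_w},\qquad i<m.
$$

They satisfy the spanning hypothesis by Step 2 applied at $w$. Proposition 4 shows that $P_w$ is regular. $\square$

**A.4. Absence of rates.**

LEMMA A.5. *There is no continuous choice of solutions on any nonempty open subset of $\mathcal D$.*

PROOF. Suppose such a choice exists on an open set. By Proposition 2, that set contains a $P$ with a positive density and a unique solution. Let $\ell$ and $r$ belong to this solution. The set $\{\ell>r\}$ is open, bounded and nonempty. So there are two disjoint segments $y_1(\cdot),y_2(\cdot)$, parametrized by $[0,1]$, with

$$
\ell(y_i(0))>r>\ell(y_i(1)).
$$

Let $U_{y,\rho}$ be the uniform distribution on $B(y,\rho)$. For $t\in[0,1]^2$ put

$$
P_{t,\rho}=(1-2\varepsilon)P+\varepsilon U_{y_1(t_1),\rho}+\varepsilon U_{y_2(t_2),\rho}.
$$

For small $\varepsilon$, all these distributions lie in the open set. Let $\ell_{t,\rho}$ and $r_{t,\rho}$ belong to the chosen solutions, and let

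$$
\gamma_i(t)=U_{y_i(t_i),\rho}(\ell_{t,\rho}>r_{t,\rho})
$$

be the retained fraction of the $i$th ball. This is continuous in $t$, by Lemma A.1 and because level sets are Lebesgue null.

As $\varepsilon\to0$, the solutions and thresholds approach those of $P$ uniformly in $t$ and $\rho$, by Proposition 1 and Lemma A.1. We can thus fix $\varepsilon<\beta/2$ such that, for all small $\rho$, we have $\gamma_i=1$ when $t_i=0$ and $\gamma_i=0$ when $t_i=1$. The Poincaré–Miranda theorem (the intermediate value theorem for a square) gives a point $t(\rho)$ with $\gamma_1=\gamma_2=1/2$.

Let $\rho\to0$ along a sequence for which $t(\rho)$ converges. The distributions converge weakly to

$$
P^*=(1-2\varepsilon)P+\varepsilon\delta_{y_1}+\varepsilon\delta_{y_2},\qquad y_1\ne y_2,
$$

which satisfies (PR). Along a subsequence, the solutions and thresholds converge to a solution for $P^*$, with function $\ell^*$, and a threshold $r^*$.

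Each small ball contains both retained and trimmed points, so $\ell^*(y_1)=\ell^*(y_2)=r^*$. Exactly half of each ball is retained, so in the limit

$$
(1-2\varepsilon)P(\ell^*>r^*)=\beta-\varepsilon.
$$

By (A.2), we obtain an optimal assignment by retaining $\{\ell^*>r^*\}$ together with $y_1$, and another by retaining it together with $y_2$. By Lemma A.2(a), they have the same value of $P^*(\bar zx)$. This forces $y_1=y_2$, a contradiction. $\square$

PROOF OF PROPOSITION 3. Let $\mathcal U\subset\mathcal D$ be the set of distributions with a unique solution. By Proposition 1, the condition that the set of solutions has diameter less than $1/l$ is open. So $\mathcal U$ is a $G_\delta$, and it is dense by Proposition 2.

Distributions with a strictly positive version of their density also form a dense $G_\delta$. Indeed, for each $l$, the condition that the zero set of the density in $B(0,l)$ has volume less than $1/l$ is open and dense.

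If $P\in\mathcal U$ and $d(\hat\theta_n,\theta(P))/\delta_n$ is bounded in probability, then $P$ belongs to one of the sets

$$
\mathcal E_l=\big\{P\in\mathcal U:\ P^n\{d(\hat\theta_n,\theta(P))>l\delta_n\}\le1/3\text{ for all }n\ge l\big\}.
$$

It remains to show that each $\mathcal E_l$ is nowhere dense.

Let $P,P'\in\mathcal E_l$ be at total variation distance less than $1/(3n)$, with $n\ge l$. Their $n$-fold products are at distance less than $1/3$. So the events $\{d(\hat\theta_n,\theta(P))\le l\delta_n\}$ and $\{d(\hat\theta_n,\theta(P'))\le l\delta_n\}$ intersect, and $d(\theta(P),\theta(P'))\le2l\delta_n$. Thus $\theta(\cdot)$ is uniformly continuous on $\mathcal E_l$.

Suppose $\mathcal E_l$ were dense in an open ball. Along a sequence from $\mathcal E_l$ converging to a point of that ball, the solutions form a Cauchy sequence. By Proposition 1, they converge to a solution for the limit. Hence $\theta(\cdot)$ would extend to a continuous choice of solutions on the ball, contrary to Lemma A.5. $\square$
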